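# How Fast Can Depth Reach the Semi-Supervised Bayes Risk In Context?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2025) showed that $L$ layers of linear attention exploit unlabeled demonstrations through polynomials of degree of order $3^L$. They also observed that a transformer with MLPs comes close to the Bayes risk. We determine how much of this exponential speed-up survives when the Bayes risk is the target. We keep their Gaussian mixture, let the context length grow in proportion to the dimension, and place token-wise gates of bounded fan-in between the attention layers. We prove matching lower and upper bounds: (1) with $L$ attention layers, the optimal excess risk is $\exp(-\Theta(\phi^L))$, where $\phi=(1+\sqrt5)/2$; (2) with $L$ gates and any number of attention layers, it is $\exp(-\Theta(2^L))$; (3) if the $L$ gates can write pseudo-labels but cannot reweight features, it is $\exp(-\Theta(L))$. The lower bounds allow arbitrary weight matrices and any embedding dimension. The two faster rates are attained by inverse-free Newton methods applied to message passing.

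## 1 Introduction

In-context learning (ICL) can benefit from demonstrations whose labels are missing. Li et al. (2025) explained this for a binary Gaussian mixture model (GMM) with features $X$ and partially observed labels $\mathbf y$. They identified two mechanisms of linear attention: *label propagation*, $\mathbf y\mapsto\mathbf y+cXX^\top\mathbf y$, and *feature propagation*, $X\mapsto X+cXX^\top X$. The second triples the degree of the estimator at each layer, so logarithmic depth replaces a long sequence of linear pseudo-labeling steps.

Their guarantees approach the optimal error when the context length $n$ is much larger than the dimension $d$. When $n\asymp d$, the benchmark is the Bayes risk of Lelarge and Miolane (2019), and the optimal pseudo-labels are nonlinear. Li et al. left the analysis of architectures with nonlinear layers open. This leads to our question:

> ***Q:** At what rate can depth close the gap to the semi-supervised Bayes risk?*

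We answer it for linear attention interleaved with *gates*. A gate reads boundedly many scalars from a token and uses them to mix linear maps of that token. Our contributions are:

⋄ **The golden ratio limits depth (§3).** No choice of weights gives excess risk below $\exp(-C\phi^L)$ with $L$ attention layers. The constant does not depend on the width, the number of heads or the nonlinearities. In particular, the growth $3^L$ of the degree cannot be converted into accuracy.

⋄ **Nonlinear steps have their own limit (§3).** However much attention separates them, $L$ gates leave excess risk at least $\exp(-C2^L)$. If they only write scalars, the bound becomes $\exp(-CL)$. Combining feature propagation with nonlinear pseudo-labels therefore gives no exponential speed-up by itself.

⋄ **All three limits are attained (§4).** The two faster constructions use feature propagation in which each example is weighted by the uncertainty of its pseudo-label.

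### 1.1 Related Work

**Theoretical Analysis of In-Context Learning.** Liu and Yang (2026) construct a transformer that runs expectation-maximization on unlabeled demonstrations through a chain of thought. Gatmiry et al. (2024) prove depth lower bounds for in-context linear regression. The construction closest to ours is that of Giannou et al. (2024), who implement Newton's method for regularized logistic regression. They use $O(\log\log(1/\varepsilon))$ steps and invert the Hessian afresh at each one. Our bounds concern statistical risk, and they determine the required depth up to an additive constant in the two fast regimes.

**Semi-Supervised Learning and Message Passing.** Mai and Couillet (2020) found numerically that a linear graph method is close to Bayes-optimal in this GMM. The closest lower bounds are those of Celentano et al. (2020) and Montanari and Wu (2022). They show that Bayes approximate message passing (AMP) is optimal among first-order methods with a given number of matrix-vector products. Since $L$ attention layers can contain on the order of $3^L$ successive products, counting products cannot rule out the rate $\exp(-c3^L)$. Our argument leaves products free and tracks how old the information multiplying them is. It builds on the orthogonalization of Montanari and Wu, on Gaussian conditioning (Bayati and Montanari, 2011; Bolthausen, 2014), and on the adaptive query model of Simchowitz et al. (2018).

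**Inverse-free Newton Methods.** The iterations in §4 are due to Moser (1973) and Ulm (1967); see also Hald (1975). Their convergence orders, $\phi$ and $2$, are classical. We show how to run them on message passing at one step per block, and that no other network in the corresponding class has a higher order.

## 2 Problem Setup and Preliminaries

We write $Q$ for the standard Gaussian upper tail, $\odot$ for the entrywise product, and $\Pi_{\mathcal V}$ for orthogonal projection onto $\mathcal V$. Positive constants $c,C$ depend only on the parameters $(\alpha,\sigma,p)$ below.

### 2.1 Semi-supervised Data Model

Let $\boldsymbol\mu$ be uniform on the unit sphere of $\mathbb R^d$. Let $\mathbf u\in\{\pm1\}^n$ be uniform, and let $N$ have independent standard Gaussian entries. The features are the rows $\mathbf x_i$ of
$$X=\mathbf u\boldsymbol\mu^\top+\sigma N .$$
Independently for each $i$, the observed label $y_i$ equals $u_i$ with probability $p$ and is $0$ otherwise. The task is to classify a fresh query $\mathbf x$ from the same mixture. We fix $\sigma>0$ and $p\in(0,1)$, put $\lambda=\sigma^{-2}$, and let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.

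For one pair $(u,y)$ and an independent $g\sim\mathcal N(0,1)$, define
$$\eta(y,\xi)=y+(1-y^2)\tanh\xi,\qquad R(s)=\mathbb E\,\eta(y,su+\sqrt s\,g)^2,\qquad S(r)=\frac{\alpha\lambda^2r}{1+\alpha\lambda r}.$$
Here $\eta$ is the posterior mean of $u$ given $y$ and $\xi=su+\sqrt s\,g$. The function $R$ is increasing and concave (Deshpande et al., 2017), and $R'(s)=\mathbb E(1-\eta^2)^2$ (Guo et al., 2011).

Hence $\Gamma=S\circ R$ is increasing, concave and bounded, with $\Gamma(0)>0$. It has a unique fixed point $s_*$, and
$$\Gamma(s)\ge s\iff s\le s_*,\qquad \rho:=\Gamma'(s_*)<1. \tag{1}$$
By Lelarge and Miolane (2019, Theorem 1, with $s_*=q^*/\sigma^2$), the Bayes risk converges to $Q(\sqrt{s_*})$.

### 2.2 In-context Learning and Gated Linear Attention

**Prompt Generation.** The rows $(\mathbf x_i,y_i,1)$ and the query row $(\mathbf x,0,1)$ are embedded linearly in $\mathbb R^D$, giving $Z\in\mathbb R^{(n+1)\times D}$.

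**Model Architecture.** With the mask $M=\operatorname{diag}(I_n,0)$ of Li et al., an attention layer is
$$Z\mapsto Z+\sum_{i=1}^k ZW_iZ^\top MZV_i .$$
A gate acts on each row $\mathbf z$ by
$$\mathbf z\mapsto\sum_{i=1}^k\pi_i(\mathbf z\Theta)\,\mathbf zE_i,\qquad \Theta\in\mathbb R^{D\times k},\quad E_i\in\mathbb R^{D\times D}.$$
The functions $\pi_i:\mathbb R^k\to\mathbb R$ are *tame*, meaning definable in the real exponential field. Any finite formula in arithmetic operations, $\exp$, $\log$ and comparisons is tame. This includes ReLU, tanh and softmax routing.

A gate is *scalar* if $\pi_1\equiv1$ and $\operatorname{rank}E_i\le1$ for $i\ge2$. A residual MLP with $k-1$ hidden units is an example. A *block* consists of $\Lambda$ attention layers followed by a gate. After $L$ blocks, the prediction is the sign of a linear head applied to the query row. We study three classes.

| Class | Gates | $\Lambda$ | Rate $b_L$ | Lag $j(\ell)$, used in §3.2 |
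|---|---|---|---|---|
| $\mathsf S$ | scalar | any | $L$ | $0$ |
| $\mathsf G_1$ | any | $1$ | $\phi^L$ | $\max(\ell-1,0)$ |
| $\mathsf G_\infty$ | any | any | $2^L$ | $\ell$ |

**Optimal Risk.** An *architecture* specifies $L,\Lambda,k$ and the functions $\pi_i$ of each gate, and stays fixed as $d\to\infty$. The width $D$ and all weights may depend on $d$ without restriction. For each class, let
$$\mathcal E(L)=\inf_{\text{architectures with }L\text{ blocks}}\ \liminf_{d\to\infty}\ \inf_{D,\ \text{weights}}\ \mathbb P(\text{error})-Q(\sqrt{s_*}).$$

## 3 Gated Attention and the Limits of Depth

### 3.1 $L$ Attention Layers Cannot Beat the Golden Ratio

**Theorem 1.** *In each of the three classes, $\mathcal E(L)\ge\exp(-Cb_L)$ for every $L\ge1$.*

The proof is in Appendix A. Since a gate can be the identity, the bound for $\mathsf G_1$ applies to every model above with $L$ attention layers in total. The model of Li et al., at any fixed depth, is a single block, so its excess risk is at least a constant independent of that depth.

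### 3.2 What Can One Block Learn?

We reduce a network to a *protocol* that knows $\mathbf y$ and learns about $X$ through *feature probes* $\mathbf w\mapsto X\mathbf w$ and *token probes* $\mathbf f\mapsto X^\top\mathbf f$. Each probe is a measurable function of $\mathbf y$ and the earlier answers. The schedule of probes is finite, independent of $d$, and divided into stages $0,\dots,L$.

Let $\mathbf w_1,\dots,\mathbf w_{T_\ell}$ be the feature probes made through stage $\ell$. A vector in $\mathbb R^n$ has *level $\ell$* if its $i$th entry is
$$F\big(y_i,(X\mathbf w_1)_i,\dots,(X\mathbf w_{T_\ell})_i;\vartheta\big).$$
Here $F$ is tame and independent of $d$. The parameter $\vartheta$ is shared by all $i$ and may depend on the data.

Feature probes are unrestricted. Stage $0$ has no token probes. A token probe in stage $\ell+1$ must have the form
$$\mathbf a+\mathbf b\odot X\mathbf w,\qquad \mathbf a\text{ of level }\ell,\quad \mathbf b\text{ of level }j(\ell), \tag{2}$$
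where $\mathbf w$ is any earlier feature probe, possibly from the same stage.

Orthonormalize the feature probes into $\bar{\mathbf w}_1,\bar{\mathbf w}_2,\dots$. If a probe depends linearly on earlier ones, choose any new direction and reveal its answer too. Let $\mathcal W_\ell=\operatorname{span}(\bar{\mathbf w}_t:t\le T_\ell)$, and let $\mathcal F_\ell$ be the span of the token probes through stage $\ell$.

**Lemma 1.** *For every network in one of the three classes, there is a protocol with the corresponding lag such that, given $(X,\mathbf y)$, the prediction is a function of $\Pi_{\mathcal W_L}\mathbf x$. The schedule and the tame functions depend only on the architecture.*

The lag in $\mathsf G_1$ arises because one attention layer uses the newest gate values in only one sum over tokens. The vectors they multiply there were already available one stage earlier.

We measure progress by
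$$s_\ell=\lambda\|\Pi_{\mathcal W_\ell}\boldsymbol\mu\|^2,\qquad r_\ell=\|\Pi_{\mathcal F_\ell}\mathbf u\|^2/n .$$

**Proposition 1.** *Replace the spherical prior by $\boldsymbol\mu\sim\mathcal N(0,I/d)$. Every protocol satisfies*
$$s_\ell\le S(r_\ell)+o_P(1), \tag{3}$$
$$r_{\ell+1}\le R(s_{\ell+1})-c\,(s_{\ell+1}-s_\ell)(s_{\ell+1}-s_{j(\ell)})\,\mathbf 1\{s_{\ell+1}>s_*/2\}+o_P(1). \tag{4}$$

The loss in (4) comes from the curvature of tanh. New evidence about a label should be weighted by the current uncertainty of that label, but (2) only allows the uncertainty known at stage $j(\ell)$. For the deficits $e_\ell=s_*-s_\ell$, this yields
$$e_{\ell+1}\ge c\,e_\ell\,e_{j(\ell)}. \tag{5}$$
The three lags give arithmetic, Fibonacci and doubling growth of $\log(1/e_\ell)$. In short:

> *The rate of convergence is set by how recently the examples were reweighted.*

## 4 Gated Feature Propagation and the Benefits of Depth

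### 4.1 All Three Rates Are Attained

**Theorem 2.** *There is $L_0=L_0(\alpha,\sigma,p)$ such that, for $L\ge L_0$, each class contains an $L$-block model whose excess risk converges to a limit at most $\exp(-cb_L)$. The models have $k\le C^L$ and $D\le C^Ld$. They use $\Lambda=1$ in $\mathsf S$ and $\mathsf G_1$, and $\Lambda=2$ in $\mathsf G_\infty$.*

The proof is in Appendix B. Together, the two theorems determine the depth.

**Corollary 1.** *As $\varepsilon\to0$, the least $L$ with $\mathcal E(L)\le\varepsilon$ is*
$$\Theta\big(\log\tfrac1\varepsilon\big)\ \text{ in }\mathsf S,\qquad \log_\phi\log\tfrac1\varepsilon+O(1)\ \text{ in }\mathsf G_1,\qquad \log_2\log\tfrac1\varepsilon+O(1)\ \text{ in }\mathsf G_\infty .$$

In the last two cases, $k$ and $D/d$ are polylogarithmic in $1/\varepsilon$.

### 4.2 Which Algorithm Attains the Limit?

In the high-dimensional limit, a vector of pseudo-labels becomes a random variable $f$. The Bayes pseudo-labels solve an equation $f=\Psi(f)$. Bayes AMP is essentially fixed-point iteration for this equation, and it attains the rate in $\mathsf S$.

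For the other classes, we also maintain an approximate inverse $B_\ell$ of $I-\Psi'$:
$$B_{\ell+1}=2B_\ell-B_\ell\big(I-\Psi'(f_\ell)\big)B_\ell,\qquad f_{\ell+1}=f_\ell+B_{\ell+\iota}\big(\Psi(f_\ell)-f_\ell\big). \tag{6}$$
With one attention layer per block, the two updates happen simultaneously. This is Moser's method, $\iota=0$. A second attention layer lets the pseudo-labels use the new inverse. This is Ulm's method, $\iota=1$.

The operators $B_\ell$ act on random variables and cannot be stored in the prompt. We unroll them into an exponentially long message-passing recursion and solve that recursion in parallel. The basic operation is $X_1X^\top\operatorname{diag}(\mathbf b)X_2$, where $X_1,X_2$ are propagated features and $\mathbf b$ is a polynomial in the pseudo-label variances. It is the feature propagation of Li et al. with a gate inserted.

## 5 Discussion and Limitations

Exponential acceleration persists all the way to the Bayes risk, provided the network can reweight its examples. Its optimal base is $\phi$ per attention layer and $2$ per gate.

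Our limits take $d\to\infty$ with the architecture and $p$ fixed. The constructions use the values of $(\alpha,\sigma,p)$, and we do not show that training finds them. The lower bounds do not cover softmax attention, causal masks, or MLPs whose number of nonlinear units grows with $d$.

The last restriction matters for the base $\phi$. A token-wise inner product of two $d$-dimensional registers could replace the second attention layer in our $\mathsf G_\infty$ construction, giving base $2$ with one attention layer per block. We leave the optimal rate for unrestricted transformers open.

## References

- M. Bayati and A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57.
- E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
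- M. Celentano, A. Montanari and Y. Wu (2020). The estimation error of general first order methods. *COLT*.
- Y. Deshpande, E. Abbe and A. Montanari (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* 6.
- K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka and S. Kumar (2024). On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698.
- A. Giannou, L. Yang, T. Wang, D. Papailiopoulos and J. Lee (2024). How well can transformers emulate in-context Newton's method? arXiv:2403.03183.
- D. Guo, Y. Wu, S. Shamai and S. Verdú (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57.
- O. Hald (1975). On a Newton–Moser type method. *Numer. Math.* 23.
- M. Laskowski (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45.
- M. Lelarge and L. Miolane (2019). Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792.
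- Y. Li, X. Chang, M. Kara, X. Liu, A. Roy-Chowdhury and S. Oymak (2025). When and how unlabeled data provably improve in-context learning. arXiv:2506.15329.
- R. Liu and J. Yang (2026). Unlabeled data can provably enhance in-context learning of transformers. arXiv:2601.10058.
- X. Mai and R. Couillet (2020). Consistent semi-supervised graph regularization for high dimensional data. arXiv:2006.07575.
- A. Montanari and Y. Wu (2022). Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
- J. Moser (1973). *Stable and Random Motions in Dynamical Systems*. Princeton University Press.
- M. Simchowitz, A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.
- S. Ulm (1967). On iterative methods with successive approximation of the inverse operator. *Izv. Akad. Nauk Est. SSR* 16.
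- A. van der Vaart and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- A. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
- G. Yang (2020). Tensor programs III: neural matrix laws. arXiv:2009.10685.

## A Analysis of the Lower Bounds

### A.1 Supporting Facts

**Uniform convergence.** If $F$ is bounded and tame and the $\omega_i$ are i.i.d., then
$$\sup_\vartheta\Big|\frac1n\sum_{i=1}^nF(\omega_i;\vartheta)-\mathbb EF(\omega_1;\vartheta)\Big|\to0\quad\text{in probability}. \tag{7}$$
Indeed, the real exponential field is o-minimal (Wilkie, 1996), so the subgraphs form a VC class (Laskowski, 1992). Bounded VC-subgraph classes obey the uniform law of large numbers (van der Vaart and Wellner, 1996, §§2.4, 2.6). The supremum is definable, hence measurable.

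**Gaussian conditioning.** Suppose a centered Gaussian vector is observed through finitely many adaptively chosen linear maps. Choose another linear map from the observations. If, with all coefficients frozen, it is uncorrelated with the observed maps, then its conditional law is its unconditional Gaussian law. This follows by successive orthogonal projection.

### A.2 Proof of Lemma 1

Let $\bar X=[X\ \mathbf y\ \mathbf 1]$, and let $Z_\ell$ denote the context rows after $\ell$ blocks. The attention layers of the next block multiply every row on the right by a matrix $U$. This matrix is a noncommutative polynomial in $Z_\ell^\top Z_\ell$, the weights and their transposes. By induction,
$$Z_\ell=\sum_{\omega\in[k]^\ell}\operatorname{diag}(\mathbf a_\omega)\bar XP_\omega,\qquad \mathbf a_{\omega i}=\mathbf a_\omega\odot\pi_i(Z_\ell U\Theta),\qquad P_{\omega i}=P_\omega UE_i, \tag{8}$$
where $\mathbf a_\emptyset=\mathbf 1$ and $P_\emptyset$ is the embedding. The query row has the same expansion with its own gate values.

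Call $\bar X^\top\operatorname{diag}(\mathbf a_\omega\odot\mathbf a_{\omega'})\bar X$ a *Gram matrix of order $\ell$* when $|\omega|=|\omega'|=\ell$. For $|\omega|=\ell$, both $P_\omega$ and $P_\omega^\top$ are polynomials in deterministic matrices and Gram matrices of order at most $\ell-1$. The number and length of their terms depend only on the architecture. Multiplying a known vector by a Gram matrix takes one feature probe and one token probe.

We prove the following by induction on $\ell$. For any list $\Xi$ of boundedly many deterministic vectors, stages $0,\dots,\ell$ can be arranged so that:

- each $\mathbf a_\omega$ with $|\omega|\le\ell$ is known and has level $|\omega|$;
- each $P_\omega\boldsymbol\xi$ with $|\omega|=\ell$ and $\boldsymbol\xi\in\Xi$ is known, and its first $d$ coordinates have been submitted as a feature probe.

For $\ell=0$, only deterministic feature probes are needed. Given $\Xi$ at step $\ell+1$, let $\Xi'$ consist of the columns of $\Theta$ and the vectors $E_i\boldsymbol\xi$. In stage $\ell+1$, evaluate every $P_\omega U\boldsymbol\xi'$ with $\boldsymbol\xi'\in\Xi'$ from right to left, and probe the results. By (8), both assertions follow. It remains to check (2).

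**Class $\mathsf G_\infty$.** All Gram matrices involved have order at most $\ell$, so (2) holds with $j(\ell)=\ell$.

**Class $\mathsf G_1$.** Here $U=I+\sum_iW_iZ_\ell^\top Z_\ell V_i$. Apply the induction hypothesis to the list of all $V_i\boldsymbol\xi'$. Gram matrices of order $\ell$ then occur only in the products
$$\bar X^\top\big(\mathbf a_\omega\odot\mathbf a_{\omega'}\odot\bar XP_{\omega'}V_i\boldsymbol\xi'\big).$$
The whole vector in parentheses has level $\ell$, so it is an admissible $\mathbf a$ in (2). Every other Gram matrix has order at most $\ell-1$.

Finally, take $\Xi$ at step $L$ to contain the head. The gate inputs and the output of the query then involve $\mathbf x$ only through inner products with feature probes.

**Class $\mathsf S$.** We use a simpler expansion. Write $E_i=\mathbf e_i\mathbf e_i'^\top$ for $i\ge2$. Then $Z_\ell=\bar X_\ell P_\ell$, where $\bar X_0=\bar X$ and $\bar X_{\ell+1}$ appends to $\bar X_\ell$ the columns $\pi_i(Z_\ell U\Theta)\odot Z_\ell U\mathbf e_i$.

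The matrix $P_\ell U$ is a polynomial in deterministic matrices and $\bar X_{\ell'}^\top\bar X_{\ell'}$ for $\ell'\le\ell$. Stage $\ell+1$ applies it to the columns of $\Theta$, to the $\mathbf e_i$ and, in the last stage, to $E_1$ times the head. It then probes the results, so the appended columns have level $\ell+1$. Each token probe is $X\mathbf w$ plus a linear combination of columns of level $\ell$. This is (2) with $\mathbf b=\mathbf 1$. ∎

### A.3 Proof of Proposition 1

Orthonormalize the token probes into $\bar{\mathbf f}_1,\bar{\mathbf f}_2,\dots$, replacing dependent ones by zero. Write $\mathcal F(t)$ for the span of the token probes preceding $\bar{\mathbf w}_t$. Write $\mathcal W(i)$ for the span of the $\bar{\mathbf w}_t$ preceding $\bar{\mathbf f}_i$.

**Proof of (3).** Using the probes through stage $\ell$, put
$$\mathbf g_i'=\Pi_{\mathcal W(i)^\perp}N^\top\bar{\mathbf f}_i,\qquad \boldsymbol\zeta=\boldsymbol\mu-\frac1{\sigma d}\sum_i\langle\mathbf u,\bar{\mathbf f}_i\rangle\,\mathbf g_i' .$$
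Given $(\boldsymbol\mu,\mathbf u,\mathbf y)$ and the earlier answers, $\mathbf g_i'$ is standard Gaussian on $\mathcal W(i)^\perp$ whenever $\bar{\mathbf f}_i\ne0$. Thus the nonzero vectors $\mathbf g_i'/\sqrt d$ are asymptotically orthonormal and orthogonal to $\boldsymbol\mu$. It follows that
$$\langle\boldsymbol\mu,\boldsymbol\zeta\rangle=1+o_P(1),\qquad\|\boldsymbol\zeta\|^2=1+\alpha\lambda r_\ell+o_P(1).$$

Now condition only on $(\mathbf u,\mathbf y)$, so that $(\boldsymbol\mu,N)$ is Gaussian. For $t\le T_\ell$,
$$\langle\bar{\mathbf w}_t,\boldsymbol\zeta\rangle=\langle\bar{\mathbf w}_t,\boldsymbol\mu\rangle-\frac1{\sigma d}(\Pi_{\mathcal F(t)}\mathbf u)^\top N\bar{\mathbf w}_t .$$
This functional is uncorrelated with $X\bar{\mathbf w}_{t'}$ for $t'<t$, by orthogonality. For $\mathbf f\in\mathcal F(t)$, its covariance with $X^\top\mathbf f$ is
$$d^{-1}\big(\langle\mathbf u,\mathbf f\rangle-\langle\Pi_{\mathcal F(t)}\mathbf u,\mathbf f\rangle\big)\bar{\mathbf w}_t=0.$$
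It is therefore conditionally centered Gaussian with variance $O(1/d)$. Hence $\|\Pi_{\mathcal W_\ell}\boldsymbol\zeta\|=o_P(1)$, and Cauchy–Schwarz gives
$$1\le\|\Pi_{\mathcal W_\ell^\perp}\boldsymbol\mu\|^2(1+\alpha\lambda r_\ell)+o_P(1).$$
Since $\|\boldsymbol\mu\|\to1$ in probability, this is (3).

**Proof of (4).** We proceed in three steps.

*Step 1: An exact representation.* Let $\tilde{\mathbf g}_t$ be auxiliary independent standard Gaussian vectors. Define
$$\mathbf g_t=\Pi_{\mathcal F(t)^\perp}N\bar{\mathbf w}_t+\Pi_{\mathcal F(t)}\tilde{\mathbf g}_t,\qquad \gamma_t=\langle\boldsymbol\mu,\bar{\mathbf w}_t\rangle/\sigma,\qquad\mathbf h_t=\gamma_t\mathbf u+\mathbf g_t .$$
By Gaussian conditioning, the $\mathbf g_t$ are i.i.d. $\mathcal N(0,I_n)$ and independent of $(\mathbf u,\mathbf y)$. Moreover,
$$X\bar{\mathbf w}_t-\sigma\mathbf h_t\in\mathcal F(t),\qquad s_\ell=\sum_{t\le T_\ell}\gamma_t^2. \tag{9}$$

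Define *$h$-level $\ell$* as we defined level $\ell$, with $\mathbf h_t$ in place of $X\mathbf w_t$. We claim that level $\ell$ implies $h$-level $\ell$, and that every $\mathbf f\in\mathcal F_{\ell+1}$ has the form
$$\mathbf f=\mathbf a+\sum_{T_\ell<t\le T_{\ell+1}}\mathbf b_t\odot\mathbf h_t,\qquad\mathbf a\text{ of $h$-level }\ell,\quad\mathbf b_t\text{ of $h$-level }j(\ell). \tag{10}$$

Use induction along the schedule. In stage $0$ we have $X\bar{\mathbf w}_t=\sigma\mathbf h_t$. In stage $\ell+1$, the vectors (10) include $\mathcal F_\ell$ and all $\mathbf h_t$ with $t\le T_{\ell+1}$. They are closed under linear combinations, and under multiplication by vectors of $h$-level $j(\ell)\le\ell$. By (9), they include the answer to each feature probe. By (2), they then include the next token probe. All of them have $h$-level $\ell+1$, which completes the induction.

The schedule is finite, so one tame family independent of $d$ describes all $\mathbf f\in\mathcal F_{\ell+1}$. We may therefore apply (7) to the i.i.d. rows $(u_i,y_i,(g_{ti})_t)$, treating $\gamma$ and all other data-dependent coefficients as parameters.

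*Step 2: Reduction to approximating tanh.* Write $\mathcal F=\mathcal F_{\ell+1}$ and $s=s_{\ell+1}$, and let
$$\mathbf m=\eta\Big(\mathbf y,\sum_{t\le T_{\ell+1}}\gamma_t\mathbf h_t\Big).$$
For deterministic $\gamma$, the entry $m_i$ is the conditional mean of $u_i$ given $y_i$ and these $h_{ti}$.

Take $\mathbf f\in\mathcal F$ with $\|\mathbf f\|^2=n$, and clip its entries to $[-\tau,\tau]$. By (7), the clipped vector has inner product $o_P(n)$ with $\mathbf u-\mathbf m$, uniformly in $\mathbf f$. Clipping changes that inner product by at most $2n/\tau$. Letting $\tau\to\infty$ gives $\|\Pi_{\mathcal F}(\mathbf u-\mathbf m)\|^2=o_P(n)$.

Also, $\|\mathbf m\|^2/n=R(s)+o_P(1)$ by (7). Consequently,
$$r_{\ell+1}\le R(s)-\inf_{\mathbf f\in\mathcal F}\frac1n\sum_i\min\{(m_i-f_i)^2,1\}+o_P(1).$$
We have $s\le2\lambda$ with probability tending to one. By (7) again, it suffices to prove the following for deterministic parameters with $s_*/2<s\le2\lambda$:
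$$\mathbb E\min\{(m-f)^2,1\}\ge c\,\delta_2(\delta_1+\delta_2), \tag{11}$$
where $\delta_0=s_{j(\ell)}$, $\delta_1=s_\ell-s_{j(\ell)}$ and $\delta_2=s-s_\ell$.

*Step 3: Curvature.* Restrict to the event $\{y=0,u=1\}$, which has probability $(1-p)/2$. Split the Gaussian coordinates $(g_t)$ into three groups at $T_{j(\ell)}$ and $T_\ell$. Let $z_0,z_1,z_2$ be their components along the corresponding parts of $\gamma$. If a part vanishes, use an auxiliary Gaussian instead. Condition on all orthogonal components. By (10), for some functions $F_0,F_1$,
$$m=\tanh\big(s+\sqrt{\delta_0}z_0+\sqrt{\delta_1}z_1+\sqrt{\delta_2}z_2\big),\qquad f=F_0(z_0,z_1)+F_1(z_0)z_2 .$$

Let $\Delta_i$ be the unit forward difference in $z_i$. For $i=1,2$ we have $\Delta_i\Delta_2f=0$. For $z\in[0,1]^3$, the mean value theorem gives
$$\Delta_i\Delta_2m=\sqrt{\delta_i\delta_2}\,\tanh''(\theta)\quad\text{for some }\theta\in[s_*/2,\ 2\lambda+5\sqrt{2\lambda}].$$
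On this interval, $|\tanh''|\ge c$. Hence $|m-f|\ge c\sqrt{\delta_i\delta_2}$ at one of the at most four points entering the difference.

Integrate over $z\in[0,1]^3$, using that the Gaussian density is bounded below on $[0,3]^3$. The left side of (11) is then at least $c\,\delta_i\delta_2$ for both $i=1,2$. This proves (11). ∎

### A.4 Proof of Theorem 1

Fix an architecture and any sequence of weights, and take the protocol of Lemma 1. First use the Gaussian prior. The vector $(s_\ell,r_\ell)_{\ell\le L}$ is tight. Inequalities (3) and (4) without their error terms define a closed set, so every subsequential limit satisfies them almost surely. In such a limit $s_0=0$, because $r_0=0$.

Let $\Delta\ge0$ be the term subtracted in (4). Since $S'\ge S'(1)>0$ on $[0,1]$,
$$\Gamma(s_{\ell+1})\ge s_{\ell+1}+S'(1)\Delta .$$
By (1), $s_{\ell+1}\le s_*$, and hence $\Gamma(s_{\ell+1})\le s_*$. Therefore $e_{\ell+1}\ge S'(1)\Delta$.

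If $e_{\ell+1}<e_\ell/2$, then $s_{\ell+1}>s_*/2$, and $\Delta\ge c\,e_\ell e_{j(\ell)}/4$. Otherwise, $e_{\ell+1}\ge e_\ell e_{j(\ell)}/(2s_*)$. Thus (5) holds with a constant $c_1\le1/(2s_*)$.

The numbers $\chi_\ell=-\log(c_1e_\ell)$ satisfy $\chi_{\ell+1}\le\chi_\ell+\chi_{j(\ell)}$. In the three classes, $\chi_L/\chi_0$ is therefore at most $L+1$, $\phi^{L+1}$ and $2^L$, respectively. With $\bar{\boldsymbol\mu}=\boldsymbol\mu/\|\boldsymbol\mu\|$, we obtain
$$\lambda\|\Pi_{\mathcal W_L}\bar{\boldsymbol\mu}\|^2\le s_*-e^{-Cb_L}+o_P(1). \tag{12}$$

To return to the spherical prior, let $\mathbb P_\varrho$ be the law of $(\bar{\boldsymbol\mu},\mathbf u,\mathbf y,X)$ given $\|\boldsymbol\mu\|=\varrho$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives, for every event $\mathcal A$,
$$\mathbb P_1(\mathcal A)^2\le e^{\lambda n(\varrho-1)^2}\,\mathbb P_\varrho(\mathcal A).$$
Under the Gaussian prior, $|\varrho-1|\le d^{-1/2}$ has probability bounded below. An event of vanishing probability under that prior thus has vanishing probability under $\mathbb P_1$. So (12) holds in the original model.

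Given $\boldsymbol\mu$ and the context, any classifier based on $\Pi_{\mathcal W_L}\mathbf x$ has error at least $Q(\|\Pi_{\mathcal W_L}\boldsymbol\mu\|/\sigma)$. The derivative of $s\mapsto Q(\sqrt s)$ is at most $-c$ on $(0,s_*]$, so (12) proves the theorem. ∎

## B Analysis of the Constructions

### B.1 Supporting Lemmas

Let $\mathcal H$ be the real $L^2$ space generated by $(u,y)$ and an independent sequence of standard Gaussians. Since $\mathcal H$ is separable, there is a linear map $G$ from $\mathcal H$ into the closed span of those Gaussians with
$$\mathbb E[G(f)G(g)]=\alpha\,\mathbb E[fg]+\alpha^2\lambda\,\mathbb E[uf]\,\mathbb E[ug].$$
Put $h(f)=\alpha\lambda\,\mathbb E[uf]\,u+G(f)$. Gaussianity gives
$$\|h(f)\|_4\le C\|f\|_2 . \tag{13}$$

Call a function of $y$ and finitely many real arguments *regular* if it is tame, has at most linear growth, and is smooth in the real arguments with polynomially bounded derivatives. For $f=F(y,h(g_1),\dots,h(g_m))$ with $F$ regular, define
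$$\partial f=\sum_i\mathbb E[\partial_iF]\,g_i,$$
where $\partial_i$ differentiates in the argument $h(g_i)$. Gaussian integration by parts gives $\mathbb E[fG(g)]=\mathbb E[G(\partial f)G(g)]$ for all $g$. So $\partial f$ does not depend on the representation.

Let $A=X/(\sigma\sqrt d)$. A *program* starts from $\mathbf y$ and applies a fixed finite sequence of entrywise regular functions and multiplications by $AA^\top$. We assign each of its vectors a *limit* in $\mathcal H$. The limit of $\mathbf y$ is $y$, regular functions act on limits, and $AA^\top\mathbf f$ has limit
$$Kf=(h+I)(f+\alpha\,\partial f). \tag{14}$$

**Lemma 2 (State evolution).** *Suppose a program produces $\mathbf f$ with limit $f$, and $g=f+\alpha\partial f\ne0$. Then the error of $\operatorname{sgn}(\mathbf x^\top X^\top\mathbf f)$ converges to*
$$Q\big(\alpha\lambda\,\mathbb E[ug]/\|G(g)\|_2\big).$$

**Proof.** By rotation invariance, take $\boldsymbol\mu=\mathbf 1/\sqrt d$. Then $A=\sqrt\lambda\,\mathbf u\mathbf 1^\top/d+W$, where $W=N/\sqrt d$.

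We use the master theorem of Yang (2020, Theorem 2.10; Appendix F for rectangular matrices). It covers computations from i.i.d. Gaussian inputs by $W$, $W^\top$ and polynomially bounded entrywise maps, which can generate $(\mathbf u,\mathbf y)$. Empirical averages of polynomially bounded test functions converge almost surely to expectations under limit variables obeying the following rules:

- $W^\top\mathbf f$ has limit $\hat Z(f)+\alpha\sum_w\mathbb E[\partial f/\partial\check Z(w)]\,w$.
- $W\mathbf w$ has limit $\check Z(w)+\sum_f\mathbb E[\partial w/\partial\hat Z(f)]\,f$.

The sums run over earlier products. The centered Gaussian families $\hat Z,\check Z$ are independent of each other and of the inputs. Their covariances are $\alpha\mathbb E[ff']$ and $\mathbb E[ww']$.

First replace the scalars $\langle\mathbf u,\mathbf f\rangle/d$ and $\langle\mathbf 1,\mathbf w\rangle/d$ by their limits. Put $\Phi(g)=\alpha\sqrt\lambda\,\mathbb E[ug]+\hat Z(g)$ and identify $\check Z(\Phi(g))$ with $G(g)$. By induction, $A^\top\mathbf f$ has limit $\Phi(f+\alpha\partial f)$, and $A$ sends a vector with limit $\Phi(g)$ to one with limit $h(g)+g$. This is (14).

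The replacement changes each vector by $o_P(\sqrt d)$ in norm. Indeed, $\|A\|=O_P(1)$, and continuous maps of linear growth preserve such errors when the joint empirical law converges together with its second moments.

Finally, the conditional error is $Q(\sqrt\lambda\langle\boldsymbol\mu,\mathbf w\rangle/\|\mathbf w\|)$ with $\mathbf w=A^\top\mathbf f$. Its limit is the stated one. ∎

Put $r_*=R(s_*)$ and $\kappa=\lambda/(1+\alpha\lambda r_*)$. Define
$$\Psi(f)=\eta(y,\kappa h(f)),\qquad v_f=\kappa\big(1-\Psi(f)^2\big),\qquad\Psi'(f)g=v_f\,h(g).$$
By (13), Hölder's inequality and the boundedness of $\tanh''$,
$$\|\Psi'(f)-\Psi'(g)\|\le C\|f-g\|_2,\qquad\|\Psi(f)-\Psi(g)-\Psi'(g)(f-g)\|_2\le C\|f-g\|_2^2. \tag{15}$$

**Lemma 3 (Bayes AMP).** *Let $m_0=y$ and $m_{t+1}=\eta(y,\xi_t)$, where $\xi_t=\lambda h(m_t)/(1+\alpha\lambda\bar r_t)$ and $\bar r_t=\mathbb Em_t^2$. Then $\|m_t-f_*\|_2\le Ce^{-ct}$ for a fixed point $f_*$ of $\Psi$. Given $(u,y)$, the variable $\xi_*=\kappa h(f_*)$ is $\mathcal N(s_*u,s_*)$, and $f_*=\mathbb E[u\mid y,\xi_*]$.*

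**Proof.** Suppose $m_i=\mathbb E[u\mid y,\xi_0,\dots,\xi_{i-1}]$ for $i\le t$. Then $\mathbb E[m_im_{i'}]=\mathbb E[um_i]=\bar r_i$ for $i\le i'\le t$. Given $(u,y)$, the $\xi_i$ are therefore jointly Gaussian, with means $S(\bar r_i)u$ and covariances $S(\bar r_{\min(i,i')})$.

They are samples of a Brownian motion with drift $u$, so the last one is sufficient for $u$. This extends the hypothesis to $t+1$ and gives $\bar r_{t+1}=R(S(\bar r_t))$. By (1), $\bar r_t\uparrow r_*$ geometrically. The martingale $m_t$ converges, with $\|m_t-f_*\|_2^2=r_*-\bar r_t$. The remaining claims follow by continuity of $h$. ∎

**Lemma 4 (Stability).** *The operator $T=\Psi'(f_*)$ satisfies $\|T^m\|\to0$.*

**Proof.** Write $v=v_{f_*}$ and $e=u-f_*$. Note that $\rho=S'(r_*)R'(s_*)=\alpha\mathbb Ev^2$. Decompose $\mathcal H=\mathcal H_0\oplus\mathbb Rf_*\oplus\mathbb Re$ orthogonally.

For $f\in\mathcal H_0$, the variable $h(f)$ is centered Gaussian and independent of $(u,y,\xi_*)$. Thus $Tf\in\mathcal H_0$ and $\|Tf\|_2^2=\rho\|f\|_2^2$.

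Next, $Tf_*=(1-f_*^2)\xi_*$ is orthogonal to $e$. Its coefficient along $f_*$ lies in $[0,1)$, because $0\le\xi\tanh\xi\operatorname{sech}^2\xi\le\tanh^2\xi$ and $p>0$.

Finally, differentiating in $\xi_*$, we have $\mathbb E[evu]=\mathbb Ev^2/\kappa=-\mathbb E[\partial_\xi(ev)]$. Also,
$$\mathbb E[\kappa G(f_*)G(e)]=\kappa\alpha^2\lambda r_*(1-r_*).$$
Gaussian integration by parts and the identity $1-\alpha\kappa r_*=\kappa/\lambda$ give
$$\mathbb E[e\,Te]=\frac{\mathbb Ev^2}{\kappa}\,\alpha\lambda(1-r_*)(1-\alpha\kappa r_*)=\rho\|e\|_2^2.$$
So $T$ is bounded and block triangular, with three diagonal blocks of norm less than one. ∎

**Lemma 5 (Convergence order).** *Run (6) from $f_0=m_{t_0}$ and $B_0=I$, except that $f_\ell=f_0$ for $\ell\le\ell_0$. For suitable constants $t_0,\ell_0$,*
$$\|f_\ell-f_*\|_2\le\exp(-c\beta^\ell)\qquad(\ell\ge\ell_0),$$
*where $\beta=\phi$ if $\iota=0$ and $\beta=2$ if $\iota=1$.*

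**Proof.** By Lemma 4, $J=I-T$ is invertible. Put $\epsilon_\ell=\|f_\ell-f_*\|_2$ and $\delta_\ell=\|I-B_\ell J\|$. We have $B_{\ell_0}=\sum_{i<2^{\ell_0}}\Psi'(f_0)^i$. Choosing first $\ell_0$ and then $t_0$ large therefore makes $\epsilon_{\ell_0}$ and $\delta_{\ell_0}$ arbitrarily small.

With $J_\ell=I-\Psi'(f_\ell)$, the update gives $I-B_{\ell+1}J_\ell=(I-B_\ell J_\ell)^2$. While $\epsilon_\ell,\delta_\ell\le1$, the norms of $B_\ell$ and $B_{\ell+1}$ are at most $C$. Then (15) yields
$$\delta_{\ell+1}\le C(\delta_\ell^2+\epsilon_\ell),\qquad\epsilon_{\ell+1}\le\delta_{\ell+\iota}\,\epsilon_\ell+C\epsilon_\ell^2 .$$
Hence $\omega_\ell=\max(\delta_\ell,\epsilon_\ell^{1/\beta})$ satisfies $\omega_{\ell+1}\le C\omega_\ell^\beta$. For $\iota=0$, this uses $\phi^2=\phi+1$. Iterating from a small $\omega_{\ell_0}$ proves the claim. ∎

### B.2 Proof of Theorem 2

We divide each token into scalar and $d$-dimensional registers. The embedding writes $A$, $\mathbf y$ and $\mathbf 1$, and leaves the other registers zero. Registers are never overwritten.

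A head can add $Z_1Z_2^\top Z_3$ to a fresh register, for any registers of compatible sizes. A gate can write tame functions of the scalar registers. A general gate can also write $\operatorname{diag}(\mathbf b)A$, for any such function $\mathbf b$.

A *state* is a finite list $\mathcal G\subset\mathcal H$ with $\mathcal G\subset\mathcal B(\mathcal G)$. Here $\mathcal B(\mathcal G)$ is the space of regular functions of $y$ and $(h(g))_{g\in\mathcal G}$. The network *holds* the state if it has scalar registers that equal vectors of a program with limits $h(g)$, $g\in\mathcal G$. By composition, the gate that writes these registers can also write any required elements of $\mathcal B(\mathcal G)$.

For $f\in\mathcal B(\mathcal G)$, we have $\partial f\in\operatorname{span}\mathcal G$, and so $(h+I)\partial f\in\mathcal B(\mathcal G)$. We will use (14) in the form
$$h(f)=Kf-f-\alpha(h+I)\partial f. \tag{16}$$

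**Readout.** Suppose $f\in\operatorname{span}\mathcal G$ and $\epsilon=\|f-f_*\|_2$ is small. One more block outputs $\operatorname{sgn}(\mathbf x^\top X^\top\hat{\mathbf f})$, where $\hat{\mathbf f}$ has limit $\Psi(f)$. This uses only the raw features of the query. In Lemma 2,
$$g=\Psi(f)+\alpha\,\mathbb E[v_f]\,f,$$
which is within $C\epsilon$ of $(1+\alpha\mathbb Ev_{f_*})f_*$. The limiting error is therefore at most $Q(\sqrt{s_*})+C\epsilon$.

**Class $\mathsf S$.** By (16), one attention layer and a scalar gate can append any $f\in\mathcal B(\mathcal G)$ to the state. Starting from the empty state, append $m_0,m_1,\dots$ in turn. Lemma 3 and the readout give excess risk at most $Ce^{-cL}$.

**Classes $\mathsf G_1$ and $\mathsf G_\infty$.** Take $\iota=0$ and $\iota=1$, respectively, with $\Lambda=1+\iota$. First append $m_0,\dots,m_{t_0}$, and call the last of these blocks number $0$. We show that after block $\ell$ the network can hold a state $\mathcal G_\ell$ whose span contains $f_0,\dots,f_\ell$. Only the steps $\ell\to\ell+1$ with $\ell\ge\ell_0$ need an argument.

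*Step 1: Unrolling the inverse.* Let $\nu(i)$ be the exponent of $2$ in $i$, and put $a_i=v_{f_{\nu(i)}}$. For each $j$, there are constants $c_{ti}$ such that, for every input $q$, the recursion
$$g_t=c_{t0}\,q+\sum_{1\le i<t}c_{ti}\,a_iz_i,\qquad z_t=h(g_t),\qquad1\le t\le2^j, \tag{17}$$
ends with $g_{2^j}=B_jq$. For $j=0$, take $g_1=q$. For the inductive step, write
$$B_{j+1}q=B_jq+B_j\big(q-B_jq+v_{f_j}h(B_jq)\big).$$
Concatenate two copies of (17), the second with input $q-g_{2^j}+a_{2^j}z_{2^j}$, and add $g_{2^j}$ to the last term. The indices match because $\nu(2^j+i)=\nu(i)$ for $1\le i<2^j$.

Now take $j=\ell+\iota$ and $q=\Psi(f_\ell)-f_\ell$. It suffices to append all the $g_t$ to $\mathcal G_\ell$. The variable $\partial(a_iz_i)$ equals $\mathbb E[a_i]g_i$ plus a multiple of $f_{\nu(i)}$, and $\nu(i)\le\ell$ for $i<2^j$. Thus (16) gives
$$z_t=Kg_t-g_t-\alpha\sum_{1\le i<t}c_{ti}\,\mathbb E[a_i]\,(g_i+z_i)-o_t,\qquad o_t\in\mathcal B(\mathcal G_\ell). \tag{18}$$
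The first equation of (17), together with (18) with $AA^\top$ in place of $K$, defines a program. Its vectors $\mathbf g_t,\mathbf z_t$ have limits $g_t,z_t$. We will compute these vectors exactly.

*Step 2: A triangular system.* Put $\mathbf w_t=A^\top\mathbf g_t$. Induction on $t$ in (17) and (18) gives
$$\mathbf g_t=\mathbf q_t+\sum_{i<t}\mathbf b_{ti}\odot A\mathbf w_i,\qquad\mathbf z_t=\mathbf q_t'+\sum_{i\le t}\mathbf b_{ti}'\odot A\mathbf w_i. \tag{19}$$
Here $\mathbf q_t,\mathbf q_t'$ can be written by gate $\ell$. The coefficients $\mathbf b_{ti},\mathbf b_{ti}'$ are entrywise polynomials in $\mathbf a_i,\dots,\mathbf a_{t-1}$ only, with deterministic coefficients.

Let $H$ be the strictly lower triangular block matrix with $H_{ti}=A^\top\operatorname{diag}(\mathbf b_{ti})A$, and let $U=(I-H)^{-1}$. Then
$$A\mathbf w_t=\sum_{i\le t}(AU_{ti})\,A^\top\mathbf q_i. \tag{20}$$

*Step 3: Inverting in advance.* We use the classical inversion of a triangular matrix by recursive halving. Suppose $i\le t$ lie in a common dyadic interval $(r2^m,(r+1)2^m]$. We claim that the register $AU_{ti}$ can be ready after the first attention layer of block $m$.

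For $m=0$, this register is $A$. Otherwise, we may assume that $i$ lies in the left half of the interval and $t$ in the right half. Block inversion gives
$$AU_{ti}=\sum_{t'\text{ right}}\ \sum_{i'\text{ left}}(AU_{tt'})\,\big(\operatorname{diag}(\mathbf b_{t'i'})A\big)^\top(AU_{i'i}).$$
The outer factors are zero or are available by induction. Every index from $i'$ to $t'-1$ has $\nu\le m-1$, so gate $m-1$ can write the middle factor. Each term is one head, which proves the claim. We run this preparation for all values of $\ell$ simultaneously, in separate registers.

*Step 4: Timing.* The registers $AU_{ti}$ for the step $\ell\to\ell+1$ are ready after the first attention layer of block $\ell+\iota$. If $\iota=0$, the attention layer of block $\ell+1$ computes (20). If $\iota=1$, the second attention layer of that block does so. Gate $\ell+1$ then evaluates (19), and the network holds $\mathcal G_{\ell+1}$.

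There are at most $L$ steps. Each uses $O(4^L)$ registers and $O(16^L)$ heads, so $k\le C^L$ and $D\le C^Ld$. The initial blocks and the readout add $t_0+2$ blocks. Lemma 5 and the readout now give excess risk at most $\exp(-c\beta^L)$ for all $L\ge L_0$. ∎
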